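# SEPARATION ORACLES AND AN $\exp(n^c)$ LOWER BOUND FOR DETERMINISTIC SELF-CONCORDANT BARRIERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every convex body $K\subseteq\mathbb R^n$ has a self-concordant barrier with parameter $n$. If $K$ is given by a separation oracle, random walks evaluate this barrier to inverse polynomial precision in polynomial time. We prove that in the oracle model randomization cannot be removed, whichever barrier is chosen. A deterministic algorithm that evaluates, for every convex body, some barrier with parameter $\nu\le\exp(n^{1/250})$, to precision $(n\nu)^{-40}$, needs more than $\exp(n^{1/250})$ oracle calls when $n$ is large.

The proof has three main ingredients:

- a random perturbation on many scales, which is switched off at queries that do not move together with the point of evaluation,
- a fixed point argument, which anticipates the queries of an adaptive algorithm, and
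- the gluing of runs made on different bodies into runs made on a single body.

## 1. Introduction

The basic problems about a convex body given by an oracle fall into two groups. Linear optimization, and sandwiching between ellipsoids with a polynomial ratio, can be done in deterministic polynomial time (Grötschel, Lovász and Schrijver 1988). The volume cannot even be approximated in this way (Elekes 1986, Bárány and Füredi 1986), although it can be with randomization (Dyer, Frieze and Kannan 1989). Kannan, Lovász and Simonovits (1997) computed both the volume and the isotropic position by random walks, using $O^*(n^5)$ oracle calls. The bound is now $O^*(n^3)$, by Cousins and Vempala (2018) and Liu, Peng, Stepin and Tang (2026). Here we determine the group to which the construction of a barrier belongs.

A convex $C^3$ function $F$ on the interior of a convex body $K$ is a *self-concordant barrier with parameter $\nu\ge1$*, or briefly a *$\nu$-barrier*, if it tends to infinity at the boundary and

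$$|D^3F(p)[h,h,h]|\le 2\,(D^2F(p)[h,h])^{3/2},\qquad (DF(p)[h])^2\le\nu\, D^2F(p)[h,h]$$

for all $p$ and $h$. Given such a function, an interior point method optimizes over $K$ in $O^*(\sqrt\nu)$ Newton steps. Nesterov and Nemirovskii (1994) proved that every convex body has one, namely the *universal barrier*

$$F(p)=\ln\mathrm{vol}\,(K-p)^\circ .$$

Its parameter is at most $n$ (Lee and Yue 2021). The same is true of the entropic barrier (Bubeck and Eldan 2015, Chewi 2021).

These functions are defined through volumes and integrals, and they are computed by random walks. The universal barrier is obtained by applying a volume algorithm to the polar body; for the entropic barrier see Abernethy and Hazan (2016). Other constructions, like that of Lee and Sidford (2019) for polytopes, start from an explicit description of the body.

The negative results on volume exclude deterministic algorithms for the universal barrier, but they say nothing about other barriers. A barrier is far from unique, and any polynomial $\nu$ would make interior point methods as general as the ellipsoid method. The Hessian of a barrier at its minimum gives a sandwiching with ratio $O(\nu)$, but this is no obstacle, since sandwiching belongs to the first group.

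We show that barriers nevertheless belong to the second group. This remains so if both the parameter and the number of oracle calls are allowed to be exponential in a small power of $n$. We know of no earlier superpolynomial lower bound that applies to every choice of barrier.

The closest earlier results concern smoothing. Nemirovskii and Semenov (1973) showed that approximation by functions with uniformly continuous second derivatives can fail in Hilbert space. Kornowski and Shamir (2022) and Jordan, Kornowski, Lin, Shamir and Zampetakis (2023) proved oracle lower bounds for smoothing nonconvex Lipschitz functions. These results exclude guarantees independent of the dimension, whereas we must also exclude all polynomial losses.

### 1.1 Computational model

Let $B$ be the unit ball. We consider only convex bodies satisfying

$$B\subseteq K\subseteq 4B. \tag{1}$$

A *separation oracle* for $K$ is a function that, at any point, either reports that the point is in $K$, or returns a linear inequality that is valid for $K$ and violated by the point.

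An algorithm receives a point $p$, makes adaptive oracle calls, and returns an answer. It may use exact real numbers and unlimited computation, and it may depend arbitrarily on $n$ and $\nu$. We assume only that its queries and its answer are Borel functions of what it has seen.

The algorithm *evaluates a $\nu$-barrier with precision $\varepsilon$* if the following holds. For every $K$ satisfying (1) and every separation oracle for $K$, there is a $\nu$-barrier $F$ of $K$ such that the answer is within $\varepsilon$ of $F(p)$ whenever $p+\varepsilon B\subseteq K$.

We also allow the variant in which the answer is within $\varepsilon$ of $\nabla F(p)$. The barrier may depend on the oracle as well as on the body, and no continuity or invariance is required of this dependence.

## 2. The main results

**Theorem 2.1** *Let $n$ be sufficiently large and $1\le\nu\le\exp(n^{1/250})$. Every deterministic algorithm that evaluates a $\nu$-barrier with precision $(n\nu)^{-40}$ makes more than $\exp(n^{1/250})$ oracle calls on some input.*

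The proof is completed in Section 6.

For polynomial $\nu$ the precision is inverse polynomial. At this precision the universal barrier can be evaluated with high probability in polynomial time: the ellipsoid method provides an oracle for $(K-p)^\circ$, and Theorem 2.1 of Kannan, Lovász and Simonovits (1997) gives its volume. So the same problem is polynomial with randomization and superpolynomial without it. A small number of random bits does not help either.

**Corollary 2.2** *Let $n$ and $\nu$ be as in Theorem 2.1. Suppose that a randomized algorithm uses $r$ random bits and $q$ oracle calls, and at each point returns the value of a $\nu$-barrier to precision $(n\nu)^{-40}$ with probability at least $2/3$, the barrier being independent of the bits. Then $2^rq>\exp(n^{1/250})$.*

Indeed, the median of the answers over all $2^r$ bit strings is a deterministic algorithm.

These statements concern the oracle model, and do not restrict what can be done with an explicit description of $K$. We next outline the proof.

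### 2.1. Proximal points

A barrier gives a smooth substitute for the proximal map of a convex function. This map has three properties. It is close to the true proximal map, because the parameter is bounded. It is 2-Lipschitz, by convexity. Its derivative is Lipschitz, by self-concordance.

The first property is informative on large scales and the third on small scales, and the two ranges are about $\log\nu$ doublings apart. The second property holds on all scales, with a constant independent of $n$ and $\nu$, and we use it to connect the other two.

### 2.2. The random body

The lower boundary of our body is a paraboloid with one perturbation for each scale $\sigma_0<\sigma_1<\dots<\sigma_J$. The $i$th perturbation locally tilts the paraboloid in a random direction $e_i$. We measure the average response of the computed proximal point to this tilt.

On the largest scale there must be a response. We show that on the smallest scale there is almost none, and that the responses on consecutive scales are almost equal. This is a contradiction.

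### 2.3. Gluing

To compare responses, we run the algorithm on two nearby inputs, with two different bodies. If one convex body is consistent with both runs, then both answers belong to the same barrier, and so they are close.

The difficulty is that the two runs may ask identical or nearly identical queries, and at these the bodies must agree. We therefore switch off a perturbation at all queries that do not move with the input. These can be recognized within a single run, because such a query is almost uncorrelated with the random input. The correlation has to be measured from a reference point near the query. We call these points *anchors*, and choose them by Brouwer's theorem.

### 2.4. Preliminaries

**a. Notation.** Throughout we suppose that an algorithm contradicting Theorem 2.1 exists, and that $n$ is large. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We use the following parameters.

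| | |
|---|---|
| $L=\lceil n^{1/250}\rceil$ | so that $\nu$ and the number of calls are at most $e^L$ |
| $M=n\nu$ | so that the precision is $M^{-40}$ |
| $J=\lceil\log_2(L^{14}\sqrt\nu)\rceil$ | the last level |
| $\sigma_i=2^{i-J}/(10L^{18})$ | the scale of level $i$, for $0\le i\le J$ |
| $\mu=L^{24}\sigma_0^2$ | the weight of the barrier |
| $\delta=n^{-2/5}$ | the tolerance for orthogonality |
| $k=2L^{43}$ | the length of an auxiliary random walk |

Then

$$J\le 2L,\qquad M\le e^{2L},\qquad \frac1M\le\sigma_0,\mu\le1,\qquad \sqrt{\mu\nu}\le\frac{\sigma_J}{L^2}. \tag{2}$$

**b. Preliminaries from probability.** An event holds *with high probability* if it fails with probability at most $\exp(-\Omega(L^2))$.

Put $m=\lfloor (n-1)/2\rfloor$, and fix two orthogonal $m$-dimensional subspaces $U,V$ of $\mathbb R^{n-1}$. A *standard vector* in $U$ or $V$ is a centered Gaussian vector in that subspace with covariance $I/m$. With high probability its norm is between $0.9$ and $1.1$.

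We call a vector $v$ *almost orthogonal* to a set $D$ if

$$|v\cdot(a-a')|\le\delta\|a-a'\|\qquad\text{for all }a,a'\in D.$$

The next lemma is the probabilistic form of the fact, basic to the lower bounds on volume, that a small set of points misses most directions.

**Lemma 2.3.** *Let $v$ be a centered Gaussian vector with covariance at most $I/m$, and let $D$ be a random set of at most $\exp(L^{46})$ points, independent of $v$. Then with high probability $v$ is almost orthogonal to $D$.*

**Proof.** Each pair fails with probability at most $2\exp(-m\delta^2/2)=\exp(-\Omega(L^{50}))$. $\square$

**c. Preliminaries on barriers.** Let $F$ be a $\nu$-barrier of $K$, let $p$ be an interior point, and put $\|h\|_p^2=D^2F(p)[h,h]$. We use four standard facts; see Nesterov and Nemirovskii (1994, Chapter 2) and Nesterov (2004, Chapter 4).

(F1) If $\|h\|_p<1$, then $p+h$ is an interior point of $K$.

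(F2) $\nabla F(p)\cdot(p'-p)\le\nu$ for every $p'\in K$.

(F3) If $p\pm h\in K$, then $\|h\|_p\le3\nu$.

(F4) Let $\Psi$ be the sum of $F$ and a convex quadratic function. Its Legendre transform $\Psi^*$ is $C^3$ on $\mathbb R^n$. The point $\nabla\Psi^*(v)$ minimizes $\Psi(p)-v\cdot p$, and $\nabla^2\Psi^*(v)$ is the inverse of $\nabla^2\Psi$ at that point. Moreover,

$$|D^3\Psi^*[h_1,h_2,h_3]|\le2\prod_{i=1}^3 (D^2\Psi^*[h_i,h_i])^{1/2}.$$

## 3. From barriers to proximal points

Write a point of $\mathbb R^n$ as $p=(z,s)$, where $z\in\mathbb R^{n-1}$ is called the *base* of $p$. For $x\in\mathbb R^{n-1}$ put

$$\ell_x(z,s)=s+\tfrac12\|z-2x\|^2 .$$

If $F$ is a $\nu$-barrier of $K$, let $\zeta_F(x)$ be the base of the point minimizing $\ell_x+\mu F$.

**Lemma 3.1.**

(a) *The map $\zeta_F$ is 2-Lipschitz.*

(b) $\|\zeta_F(x+v)+\zeta_F(x-v)-2\zeta_F(x)\|\le 8\|v\|^2/\sqrt\mu$.

(c) *If $p^\circ=(z^\circ,s^\circ)$ minimizes $\ell_x$ over $K$, then $\|\zeta_F(x)-z^\circ\|\le\sqrt{2\mu\nu}$.*

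**Proof.** Let $\Psi=F+\ell_0/\mu$. Then $\zeta_F(x)$ is the base of $\nabla\Psi^*(2x/\mu,0)$. For $h=(z,s)$ we have $D^2\Psi[h,h]\ge\|z\|^2/\mu$, and hence $D^2\Psi^*[(v,0),(v,0)]\le\mu\|v\|^2$. By (F4), the first derivative of $\zeta_F$ has norm at most $(2/\mu)\mu=2$, and the second has norm at most $(2/\mu)^2\cdot2\mu^{3/2}=8/\sqrt\mu$. This gives (a) and (b).

Let $p^*$ minimize $\ell_x+\mu F$. By (F2),

$$0\ge\ell_x(p^\circ)-\ell_x(p^*)=-\mu\nabla F(p^*)\cdot(p^\circ-p^*)+\tfrac12\|z^\circ-\zeta_F(x)\|^2\ge-\mu\nu+\tfrac12\|z^\circ-\zeta_F(x)\|^2.$$

This proves (c). $\square$

We shall not need to compute $\zeta_F(x)$, only to certify it with few oracle calls. Let $u_1,\dots,u_n$ be the standard basis, and let $\hat F(p)$ be the answer of the algorithm at $p$. Define the vector $G(p)$ by

$$G(p)_l=M^{20}\big(\hat F(p+M^{-20}u_l)-\hat F(p)\big).$$

If the algorithm returns gradients, let $G(p)$ be its answer at $p$.

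**Definition 3.2.** A point $p$ is a *witness* for $x$, with respect to a given oracle, if $p\pm M^{-2}u_l\in K$ for all $l$, and

$$\|\nabla\ell_x(p)+\mu G(p)\|\le M^{-10}.$$

These conditions can be checked with at most $Q=\lfloor e^{3L}\rfloor$ oracle calls.

**Lemma 3.3.** *Let $K$ satisfy (1), let $F$ be the barrier evaluated by the algorithm, and let $\|x\|\le1$. Then $x$ has a witness with rational coordinates. The base of every witness is within $4M^{-5}$ of $\zeta_F(x)$.*

**Proof.** Suppose that $p\pm M^{-2}u_l\in K$ for all $l$. Then $p+2M^{-3}B\subseteq K$. By (F3), the Hessian of $F$ has norm at most $(3\nu M^3)^2\le M^8$ on $p+M^{-3}B$. So each coordinate of $G(p)-\nabla F(p)$ is at most $M^{-12}$ in absolute value, and

$$\|G(p)-\nabla F(p)\|\le M^{-11}. \tag{3}$$

Let $p^*$ minimize $\ell_x+\mu F$. If $p=(z,s)$ is a witness, then

$$\|z-\zeta_F(x)\|^2\le\nabla(\ell_x+\mu F)(p)\cdot(p-p^*)\le 2M^{-10}\cdot8,$$

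which is the second assertion.

For the first, we show that $p^*$ is at distance at least $1/(34M)$ from the boundary. We may assume $p^*\ne0$. Let $(1+\gamma)p^*$ be on the boundary, with $\gamma>0$, and put $w(t)=F(tp^*)$. By (F1), $w''(t)\ge(1+\gamma-t)^{-2}$. By (F2) and (1), $w'(0)\ge-4\nu$. Since $\|\nabla\ell_x\|\le7$ on $K$, we also have $w'(1)\le28/\mu$. Integrating $w''$ gives

$$\frac1\gamma\le\frac{28}\mu+4\nu+1\le33M.$$

As $K$ contains the ball of radius $\gamma/(1+\gamma)$ about $p^*$, the claim follows. By (3), every point close enough to $p^*$ is a witness. $\square$

## 4. A random convex body

### 4.1. The perturbation

A *state* $X$ consists of vectors $g_i\in U$ and $e_i\in V$ $(0\le i\le J)$, together with finite sets of *anchors*

$$\{0\}=\mathcal A_{J+1}\subseteq\mathcal A_J\subseteq\dots\subseteq\mathcal A_0\subseteq\mathbb R^{n-1}.$$

For $v=g_i$ or $v=e_i$, we want a function with gradient close to $v$ which nearly vanishes at all anchors in $\mathcal A_i$. Take the extension of McShane (1934),

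$$z\mapsto\min_{a\in\mathcal A_i}\big(v\cdot a+\delta\|z-a\|\big),$$

and convolve it with the centered Gaussian whose coordinates have standard deviation $n^{-3/10}\sigma_i$. Call the result $\pi(z)$, and define

$$[v](z)=v\cdot z-\pi(z).$$

The minimum is $\delta$-Lipschitz, so

$$\|\nabla[v]-v\|\le\delta,\qquad \|\nabla^2[v]\|\le n^{-1/10}/\sigma_i .$$

The convolution changes values by at most $n^{-1/5}\sigma_i$. If $v$ is almost orthogonal to $\mathcal A_i$, then the minimum equals $v\cdot a$ at every $a\in\mathcal A_i$, and hence

$$[v](z)=v\cdot(z-a)+O\big(\delta\|z-a\|+L^{-50}\sigma_i\big)\qquad\text{for all }z\text{ and all }a\in\mathcal A_i. \tag{4}$$

Fix a smooth function $\theta:\mathbb R\to[0,1]$ which is $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Fix also a smooth compactly supported function $\chi$ with $\chi(t)=t$ on $[-1,1]$. Put

$$\psi_i(z)=L^8\sigma_i^2\;\theta\!\left(\frac{[g_i](z)}{L^{18}\sigma_i}\right)\chi\!\left(\frac{[e_i](z)}{L^{8}\sigma_i}\right).$$

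The factor $\chi$ is the tilt, and the factor $\theta$ is the switch. The *input point* and the *perturbation* of the state are

$$x=L^{18}\sum_{i=0}^J\sigma_ig_i,\qquad f=\frac1L\sum_{i=0}^J\psi_i .$$

If some $g_i$ or $e_i$ has norm greater than 2, we put $x=0$ and $f=0$ instead. Otherwise the chain rule gives

$$|\psi_i|=O(L^8\sigma_i^2),\qquad \nabla\psi_i=O(\sigma_i)\nabla[g_i]+O(\sigma_i)\nabla[e_i],\qquad\|\nabla^2\psi_i\|=O(L^{-8}), \tag{5}$$

where the coefficients in the middle formula are scalars. Thus in all cases $\|x\|\le2/5$, $|f|\le1/2$ and $\|\nabla^2f\|\le1/2$. Define

$$\varphi(z)=\tfrac12\|z\|^2+f(z)-2,\qquad K_X=\{(z,s):\ \|z\|\le2,\ \varphi(z)\le s\le2\}.$$

This is a convex body satisfying (1).

Its oracle treats a query $(z,s)$ as follows. If $\|z\|>2$, it returns the supporting inequality of the cylinder with normal $z$. Otherwise, if $s>2$, it returns the inequality $s\le 2$. Otherwise, if $s<\varphi(z)$, it returns the inequality given by the tangent plane of $\varphi$ at $z$. In the remaining case it reports that the point is in $K_X$.

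Take the first witness for $x$ in a fixed enumeration of the rational points, and let $y(X)$ be its base. The *run* of $X$ is the sequence of oracle calls made in checking this witness. Let $Z(X)$ be the list of those bases of these queries which have norm at most 2, padded with zeros to length $Q$. Both $y(X)$ and $Z(X)$ are Borel functions of $X$.

### 4.2. Choosing the anchors

We want the anchors to be distributed like the queries, which in turn depend on the anchors. Put

$$d_0=\sigma_0/L^4,\qquad P_0=\tfrac12\exp(-2kL^2),\qquad N=\lceil P_0^{-2}\rceil=\exp(O(L^{45})).$$

Fix a finite $d_0$-net $\mathcal N$ in the ball of radius 2 in $\mathbb R^{n-1}$, and a Borel rule for rounding to a nearest point of $\mathcal N$. Let $H_i$ denote the data of all levels greater than $i$.

**Algorithm 4.1.** [Generating a state] For $i=J,J-1,\dots,0$, do the following.

(1) Draw $N$ independent points from a distribution $\lambda_i$ on $\mathcal N$, which depends on $H_i$. Add them to $\mathcal A_{i+1}$ to get $\mathcal A_i$.

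(2) Draw standard vectors $g_i\in U$ and $e_i\in V$, independently of each other and of everything drawn before.

**Lemma 4.2.** *The distributions $\lambda_i$ can be chosen so that the following holds for every $i$. Given $H_i$, a uniformly chosen entry of $Z(X)$, rounded to $\mathcal N$, has distribution $\lambda_i$.*

**Proof.** We proceed in the order $i=0,1,\dots,J$. Suppose that $\lambda_0,\dots,\lambda_{i-1}$ have been defined for all values of their arguments, and fix a value of $H_i$. For $\mathbf a\in\mathcal N^N$, let $P_{\mathbf a}$ be the distribution of the rounded entry when step (1) of level $i$ produces $\mathbf a$. This does not depend on $\lambda_i$. The map

$$\lambda\mapsto\sum_{\mathbf a}\lambda^{\otimes N}(\mathbf a)\,P_{\mathbf a}$$

is a continuous map of the simplex of distributions on $\mathcal N$ into itself. By Brouwer's theorem it has a fixed point. Let $\lambda_i$ be the lexicographically smallest one; this choice is measurable in $H_i$. $\square$

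From now on $X$ has this distribution. Note that the vectors $g_0,e_0,\dots,g_i,e_i$ are independent of $(H_i,\mathcal A_i)$. In particular, by Lemma 2.3, formula (4) holds for all $i$ with high probability.

## 5. Gluing runs

### 5.1. Coupled states

Fix a level $j$, and put

$$\rho=\Big(\sum_{i\le j}\sigma_i^2\Big)^{1/2},\qquad S=\frac1\rho\sum_{i\le j}\sigma_ig_i,\qquad T=\frac1\rho\sum_{i\le j}\sigma_ie_i .$$

Then $\sigma_j\le\rho\le2\sigma_j$, and $S,T$ are standard vectors.

**Definition 5.1.** The *coupling $(j,\omega_1,\omega_2)$* is the following pair of states $X,X'$. Put $c_1=\cos\omega_1$ and $c_2=\cos\omega_2$. Given $X$, take fresh standard vectors $h_1\in U$ and $h_2\in V$, and set

$$S'=c_1S+(\sin\omega_1)h_1,\qquad T'=c_2T+(\sin\omega_2)h_2 .$$

Draw $X'$ afresh from the distribution of states, conditioned to have the same $H_j$ as $X$ and to have $S',T'$ in place of $S,T$.

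Primes will refer to $X'$. The pair $(X,X')$ is exchangeable, also conditionally on $H_j$, and $\psi_i=\psi_i'$ for $i>j$. The anchors of level $j$ are drawn anew, independently of the Gaussian vectors of levels at most $j$ in both states. Let

$$\tau=L^{18}\rho\,\omega_1,$$

so that $\|x-x'\|=O(\tau)$ with high probability. We use couplings of two types only.

*Type I:* $1\le j\le J$, $\omega_1=L^{-21}$ and $\omega_2=L^{-3}$. Here $\tau=\rho/L^3=\rho\,\omega_2$.

*Type II:* $j=0$, $\omega_1\in\{L^{-13},2L^{-13}\}$ and $\omega_2=\pi/2$. Here $\tau\ge L^5\sigma_0$.

In both cases $\tau\ge Ld_0$.

### 5.2. Close queries are close to anchors

**Lemma 5.2.** *For a coupling of either type, the following holds with high probability. Whenever $z\in Z(X)$ and $z'\in Z(X')$, there is an $a\in\mathcal A_j$ with*

$$\|z-a\|\le7k\max\{\|z-z'\|,d_0\}.$$

**Proof.** Condition on $H_j$. Fix $r=2^ld_0\le8$, where $l\ge0$ is an integer; there are $O(L)$ such values. Let $\lambda$ be the distribution of a uniformly chosen entry of $Z(X)$. Call a point *popular* if the ball of radius $kr$ about it has $\lambda$-measure at least $P_0$.

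First, all popular points are close to anchors. Take a maximal family of popular points whose balls of radius $kr$ are disjoint. It has at most $1/P_0$ members. By Lemma 4.2, each of these balls, enlarged by $d_0$, has $\lambda_j$-measure at least $P_0$. So all the enlarged balls contain anchors, except with probability $P_0^{-1}e^{-NP_0}$. In this case every popular point is within $3kr+d_0$ of $\mathcal A_j$.

Second, a query close to a query of the other run is likely to be popular. For this we count walks, as in the inequality of Blakley and Roy (1965). Let $\xi$ be a state together with a uniformly chosen index in $\{1,\dots,Q\}$, and let $z(\xi)$ be the corresponding entry. The coupling, with a fresh index, is one step $\xi\to\xi'$ of a time-reversible Markov chain. Hence the operator

$$(Ww)(\xi)=\mathsf E\big(\mathbf 1\{\|z(\xi)-z(\xi')\|\le r\}\,w(\xi')\ \big|\ \xi\big)$$

is self-adjoint on $L^2$. Let $w$ be the indicator that $z(\xi)$ is not popular. The probability that $z(\xi)$ is not popular and is within $r$ of $z(\xi')$ is

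$$\beta=\langle w,W1\rangle=\langle Ww,1\rangle\le\|Ww\|_2.$$

Since $k$ is even and $\|w\|_2\le1$, Hölder's inequality for the spectral measure of $w$ gives $\beta^k\le\langle w,W^kw\rangle$. The right side is at most the probability of the event

$$z(\xi_0)\text{ is not popular},\qquad \|z(\xi_0)-z(\xi_k)\|\le kr, \tag{6}$$

where $\xi_0,\dots,\xi_k$ is the stationary chain.

If $\xi_0$ and $\xi_k$ were independent, (6) would have probability at most $P_0$. They are dependent only through their vectors $S$ and $T$, whose correlations are $c_1^k,c_2^k\le e^{-L}\le1/n$. For two standard real Gaussians with correlation $c$, the joint density with respect to the product of the marginals has squared $L^2$ norm $1/(1-c^2)$. So the corresponding squared norm for $(\xi_0,\xi_k)$ is at most $(1-n^{-2})^{-2m}\le2$. By the Cauchy–Schwarz inequality $\beta^k\le\sqrt{2P_0}$, that is, $\beta\le e^{-L^2}$.

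Now take a union bound over the $Q^2$ pairs of indices and over the values of $r$. For given $z$ and $z'$, use the smallest $r$ that is at least $\|z-z'\|$. $\square$

### 5.3. Comparing the perturbations

Call two states *compatible* if for all $z\in Z(X)$ and $z'\in Z(X')$ we have

$$|f(z)-f'(z)|\le\tfrac14\|z-z'\|^2,\qquad |f(z')-f'(z')|\le\tfrac14\|z-z'\|^2,$$

and $\nabla f(z)=\nabla f'(z)$ whenever $z=z'$. The next lemma is the main step of the proof.

**Lemma 5.3.** *In a coupling of either type, the two states are compatible with high probability.*

**Proof.** With high probability all the standard vectors involved have norm at most $1.1$, and (4) and Lemma 5.2 hold for both states. By Lemma 2.3 we may also assume the following for all $i\le j$.

(i) The vectors $g_i'$ and $e_i'$ are almost orthogonal to $\mathcal A_j\cup\mathcal A_j'$.

(ii) The vectors $g_i'-(\sigma_i/\rho)c_1S$ and $e_i'-(\sigma_i/\rho)c_2T$ are almost orthogonal to $Z(X)\cup\mathcal A_j$.

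(iii) The vectors $g_i-(\sigma_i/\rho)c_1S'$ and $e_i-(\sigma_i/\rho)c_2T'$ are almost orthogonal to $Z(X')\cup\mathcal A_j$.

Indeed, the vectors in (ii) and (iii) are residuals of Gaussian regression. Those in (ii) are independent of $(X,\mathcal A_j')$. By exchangeability, those in (iii) are independent of $(X',\mathcal A_j)$.

Fix $z\in Z(X)$ and $z'\in Z(X')$. Put $d=\|z-z'\|$ and $\bar d=\max\{d,d_0\}$. We shall prove that

$$\sum_{i\le j}\big(\psi_i(z)-\psi_i'(z)\big)=O(d^2). \tag{7}$$

Because of the factor $1/L$ in $f$, this gives the first required inequality. The second follows by exchangeability.

Choose $a\in\mathcal A_j$ and $a'\in\mathcal A_j'$ at distance $O(k\bar d)$ from both $z$ and $z'$. Write $\approx$ for equality up to $O(L^{-50}\bar d)$; this absorbs errors of order $\delta k\bar d$. Set

$$A=(z-a)\cdot S,\qquad A'=(z'-a)\cdot S'.$$

Multiplying (ii) and (iii) by $\sigma_i/\rho$ and summing over $i$, we get

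$$(z-a)\cdot S'\approx c_1A,\qquad (z'-a)\cdot S\approx c_1A'.$$

Consequently

$$(z'-z)\cdot(S'-S)\approx(1-c_1)(A+A'),\qquad (z'-z)\cdot(S'+S)\approx(1+c_1)(A'-A).$$

Here $\|S'-S\|=O(\omega_1)$ and $1-c_1\ge\omega_1^2/3$. Hence

$$A=O(\bar d/\omega_1),\qquad A'=A+O(\bar d). \tag{8}$$

Using (ii) and (iii) for a single $i$, we now see that

$$(z-a)\cdot g_i\quad\text{and}\quad(z-a)\cdot g_i'\quad\text{both equal}\quad(\sigma_i/\rho)c_1A+O(\bar d). \tag{9}$$

The same argument applies to $C=(z-a)\cdot T$. It gives

$$C=O(\bar d/\omega_2),\qquad (z-a)\cdot T'\approx c_2C, \tag{10}$$

and

$$(z-a)\cdot e_i\quad\text{and}\quad(z-a)\cdot e_i'\quad\text{both equal}\quad(\sigma_i/\rho)c_2C+O(\bar d). \tag{11}$$

We can measure from the anchor $a$ in both states. Indeed, $a\in\mathcal A_i$ and $a'\in\mathcal A_i'$ for all $i\le j$. So by (4) and (i),

$$[v](z)=(z-a)\cdot v+O\big(L^{-50}(\bar d+\sigma_i)\big)\qquad\text{for }v=g_i,\,g_i',\,e_i,\,e_i'. \tag{12}$$

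Call a level $i\le j$ *fine* if $L^4\sigma_i\le d$, and *coarse* otherwise. By (5), the fine levels contribute $O(d^2)$ to (7). So we may assume that there is a coarse level. At each coarse level $\bar d\le L^4\sigma_i$. Hence by (8), (9) and (12), the arguments of $\theta$ in $\psi_i(z)$ and in $\psi'_i(z)$ both equal

$$\alpha+O(L^{-14}),\qquad\text{where}\quad\alpha=\frac{c_1A}{L^{18}\rho}=O\!\left(\frac{\bar d}{\tau}\right). \tag{13}$$

Note that $\alpha$ does not depend on $i$.

**Case 1.** $\alpha\le1/4$. At all coarse levels, $\psi_i$ and $\psi_i'$ vanish in a neighborhood of $z$, and (7) follows.

This case includes $d=0$, since $d_0\le\tau/L$. All levels $i\le j$ are then coarse, so $f=f'$ near $z$, which proves the assertion about gradients. It also includes the couplings of type II, since there $\bar d\le L^4\sigma_0\le\tau/L$.

**Case 2.** $\alpha>1/4$. The coupling is of type I, and by (13) we have $d=\bar d=\Omega(\tau)$. Let $i$ be coarse. By (10), (11) and (12), both $[e_i](z)$ and $[e'_i](z)$ are $O(L^7\sigma_i)$. So $\chi$ is used only where it is linear, and (12) and (13) give

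$$\psi_i(z)-\psi_i'(z)=\theta(\alpha)\,\sigma_i\,(z-a)\cdot(e_i-e_i')+O(L^{-7}\sigma_i^2).$$

The error terms add up to $O(\tau^2)$.

By (11), $\sigma_i(z-a)\cdot(e_i-e_i')=O(\sigma_id)$ at every level $i\le j$. So we may extend the sum of the main terms to the fine levels, at a cost of $O(d^2)$. The complete sum is $\theta(\alpha)$ times

$$\rho\,(z-a)\cdot(T-T')=\rho(1-c_2)C+O(L^{-50}\rho d)=O(\rho\,\omega_2d)=O(\tau d),$$

by (10). Since $\tau=O(d)$, this proves (7). $\square$

### 5.4. A common body

As in the resisting oracle method of Nemirovskii and Yudin (1983), we now choose a body after the queries are known.

**Lemma 5.4.** *For any finite family of pairwise compatible states, there is a single $\nu$-barrier $F$ of some convex body such that*

$$\|y(X)-\zeta_F(x)\|\le4M^{-5}$$

*for every state $X$ in the family, where $x$ is the input point of $X$.*

**Proof.** Let $\varphi^*$ be the maximum of the constant $-3$ and of the tangent planes of $\varphi$ at the points of $Z(X)$, taken over all states in the family. Put

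$$K^*=\{(z,s):\ \|z\|\le2,\ \varphi^*(z)\le s\le2\}.$$

Each $\varphi$ is convex and at most $-1$ on the unit ball, so $K^*$ satisfies (1).

Let $X,X'$ be distinct members of the family, and let $z\in Z(X)$ and $z'\in Z(X')$. Since $\nabla^2\varphi'\ge I/2$, compatibility gives

$$\varphi'(z')+\nabla\varphi'(z')\cdot(z-z')\le\varphi'(z)-\tfrac14\|z-z'\|^2\le\varphi(z).$$

Thus $\varphi^*=\varphi$ on $Z(X)$, and every answer given in any of the runs is a correct answer for $K^*$. If two runs contain the same query, they receive the same answer, again by compatibility. So these answers extend to a separation oracle for $K^*$.

Let $F$ be the barrier that the algorithm evaluates with this oracle. The algorithm is deterministic, so with the new oracle it repeats each run call by call. Hence each of our witnesses is still a witness, and Lemma 3.3 applies. $\square$

## 6. Estimating the responses

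Define the *response* at level $i$ by

$$t_i=-\frac1{\sigma_i}\,\mathsf E\big(y(X)\cdot e_i\big).$$

We have $\|y(X)\|\le2$ and $1/\sigma_i\le e^{2L}$. So by the Cauchy–Schwarz inequality, an event of probability $\exp(-\Omega(L^2))$ contributes only $\exp(-\Omega(L^2))$ to expectations of this kind. We disregard such events below.

**Lemma 6.1.** $t_J\ge1/(3L)$.

**Proof.** With high probability, (4) holds, all the vectors $g_i,e_i$ have norm between $0.9$ and $1.1$, and $g_i\cdot g_J$ and $e_i\cdot e_J$ are $O(\delta)$ for $i<J$.

The point $z^\circ$ minimizing $\varphi(z)+\frac12\|z-2x\|^2$ satisfies

$$z^\circ=x-\tfrac12\nabla f(z^\circ).$$

By (5), $\|z^\circ-x\|=O(\sigma_J/L)$. In particular $\|z^\circ\|\le1$, and $(z^\circ,\varphi(z^\circ))$ minimizes $\ell_x$ over $K_X$.

Apply (4) with the anchor $0$. Since $x\in U$, we have $e_J\cdot x=0$, and we obtain

$$\frac{[g_J](z^\circ)}{L^{18}\sigma_J}=\|g_J\|^2+o(1)>\frac23,\qquad [e_J](z^\circ)=O(\sigma_J).$$

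Hence $\nabla\psi_J(z^\circ)=\sigma_J\nabla[e_J](z^\circ)$. For $i<J$, (5) gives $e_J\cdot\nabla\psi_i=O(\delta\sigma_i)$. Therefore

$$-e_J\cdot z^\circ=\frac{\sigma_J}{2L}\big(\|e_J\|^2+O(\delta)\big)\ge\frac{2\sigma_J}{5L}.$$

By Lemma 3.1(c), Lemma 3.3 and (2), we have $\|y(X)-z^\circ\|=O(\sigma_J/L^2)$. The lemma follows. $\square$

**Lemma 6.2.** *For $1\le j\le J$, we have $|t_j-t_{j-1}|=O(L^{-3})$.*

**Proof.** Take the coupling of type I at level $j$. The Gaussian vector

$$v=\frac{e_j}{\sigma_j}-\frac{e_{j-1}}{\sigma_{j-1}}$$

is uncorrelated with $T$. So it is independent of $(H_j,S,T)$, and hence of $X'$. Thus

$$t_j-t_{j-1}=\mathsf E\big((y(X')-y(X))\cdot v\big).$$

By Lemmas 5.3, 5.4 and 3.1(a), with high probability

$$\|y(X')-y(X)\|\le2\|x'-x\|+8M^{-5}=O(\sigma_j/L^3),$$

while $\|v\|=O(1/\sigma_j)$. $\square$

**Lemma 6.3.** $|t_0|=O(L^{-2})$.

**Proof.** Put $\omega=L^{-13}$, and let $h\in U$ be a fresh standard vector. Define two states $X^+$ and $X^-$ as follows. They share $H_0$ with $X$. Their anchors of level $0$ and their vectors $e_0^\pm$ are drawn afresh and independently. Finally,

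$$g_0^\pm=(\cos\omega)g_0\pm(\sin\omega)h .$$

Any two of $X,X^+,X^-$ form a coupling of type II, with $\omega_1=2\omega$ for the pair $X^+,X^-$. So with high probability Lemma 5.4 provides one barrier for all three.

Let $\bar x=(x^++x^-)/2$. With high probability,

$$\|x^+-\bar x\|=O(L^5\sigma_0),\qquad\|\bar x-x\|=O(L^{-8}\sigma_0).$$

Since $\sqrt\mu=L^{12}\sigma_0$, parts (a) and (b) of Lemma 3.1 give

$$\|y(X^+)+y(X^-)-2y(X)\|=O\!\left(\frac{L^{10}\sigma_0^2}{\sqrt\mu}+L^{-8}\sigma_0+M^{-5}\right)=O\!\left(\frac{\sigma_0}{L^2}\right).$$

The vector $e_0$ is independent of $X^+$ and $X^-$. Hence

$$t_0=\frac1{2\sigma_0}\mathsf E\big((y(X^+)+y(X^-)-2y(X))\cdot e_0\big)=O(L^{-2}).\qquad\square$$

**Proof of Theorem 2.1.** We supposed in Section 2.4 that the theorem is false. Since $J\le2L$, Lemmas 6.1, 6.2 and 6.3 give

$$\frac1{3L}\le t_J\le|t_0|+\sum_{j=1}^J|t_j-t_{j-1}|=O\!\left(\frac1{L^2}\right).$$

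This is impossible when $n$ is large. $\square$

**Remark.** The exponent $1/250$ has not been optimized. We do not know whether the number of calls must be $\exp(\Omega(n))$ when $\nu$ is polynomial, as it is for approximating the volume within a constant factor.
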